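# The Complexity of Blocking All Copies: Hardness and Undecidability of Turán Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of destroying all copies of a graph $H$ in the complete graph $K_n$ by removing few edges. The number of edges that can survive is the Turán number $\mathrm{ex}(n,H)$. Known hardness proofs for interdiction place gadgets in the attacked graph, and a complete graph has no room for gadgets. We show that the problem is hard nevertheless. Each of the following results holds with the chromatic number of $H$ fixed to any value of at least 8.

1. If $H$ is part of the input and $n$ is given in unary, deciding $\mathrm{ex}(n,H)\ge t$ is $\Sigma_2^p$-complete.
2. There is one fixed graph $H$ for which the same question, with $n$ and $t$ in binary, is NEXP-complete. Unconditionally, the Turán number of this graph cannot be evaluated in time polynomial in $\log n$.
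3. No algorithm decides, given $H$, whether $\mathrm{ex}(n,H)$ has a prescribed linear term.

All three results follow from one meta-theorem. It shows that a single forbidden graph can simulate a family of forbidden graphs of maximum degree at most four, even an exponentially large family described by a nondeterministic circuit.

## 1 Introduction

In a *minimum cardinality interdiction problem*, an attacker looks for a small set of elements that meets every solution of some nominal problem. We consider the case in which the attacked graph is complete.

> **Problem:** Min Cardinality Copy Interdiction
>
> **Input:** A graph $H$ and numbers $n,k$.
>
> **Question:** Is there a set of at most $k$ edges of $K_n$ that meets every copy of $H$ in $K_n$?

The answer is yes if and only if $\mathrm{ex}(n,H)\ge\binom n2-k$. Here $\mathrm{ex}(n,H)$ is the maximum number of edges of an $n$-vertex graph without a subgraph isomorphic to $H$. This function is the central object of extremal graph theory. If $H$ has chromatic number $\chi(H)=r+1\ge3$, the Erdős–Stone–Simonovits theorem [9, 10] gives
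$$\mathrm{ex}(n,H)=\Big(1-\frac1r\Big)\frac{n^2}{2}+o(n^2).$$
A large literature determines the lower-order terms for particular graphs $H$.

**Interdiction without gadgets.** Grüne and Wulf [13] proved that many interdiction problems remain $\Sigma_2^p$-complete when all elements have the same interdiction cost. Their *invulnerability reductions* replace an expensive element by a gadget that the attacker cannot afford to destroy. The costs disappear, but the asymmetry they expressed moves into the instance. The same authors show that some problems drop to coNP when such gadgets are unavailable.

This raises the question whether interdiction is hard only because some elements are better protected than others. The complete graph is the extreme test case, since all of its edges are equivalent under symmetry. If $H$ is also fixed, the instance consists of nothing but its size and the budget.

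**Our results.** Fix an integer $r\ge7$. Our first result shows that the complete graph is already as hard to attack as the instances of [13].

**Theorem 1.** *Given a graph $H$ and unary numbers $n,t$, deciding $\mathrm{ex}(n,H)\ge t$ is $\Sigma_2^p$-complete. For every fixed $0<\xi<1/2$, it is $\Sigma_2^p$-hard to distinguish $\mathrm{ex}(n,H)\ge t$ from $\mathrm{ex}(n,H)\le t-n^{1/2-\xi}$. This holds even if $\chi(H)=r+1$, $H$ has at most $n^{1/2+\xi}$ vertices, and all its vertices but one have degree bounded by a constant.*

Extremal graph theory usually fixes $H$ and asks for a formula in $n$. Our second result gives a graph for which no efficiently evaluable formula exists.

**Theorem 2.** *There is a graph $H_0$ with $\chi(H_0)=r+1$ such that deciding $\mathrm{ex}(n,H_0)\ge t$, for $n$ and $t$ given in binary, is NEXP-complete. This graph satisfies*
$$\mathrm{ex}(n,H_0)=\Big(1-\frac1r\Big)\frac{n^2}{2}+\frac{2n}{r}+O(\sqrt n).$$

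Recall that $\mathrm{NP}\ne\mathrm{NEXP}$ and that feasibility of integer linear programs is in NP. Theorem 2 therefore has the following consequences.

- No algorithm computes $\mathrm{ex}(n,H_0)$ in time polynomial in $\log n$.
- No algorithm turns $(n,t)$, in time polynomial in their bit length, into an integer linear program that is feasible exactly when $\mathrm{ex}(n,H_0)\ge t$.
- Unless $\mathrm{EXP}=\mathrm{NEXP}$, no algorithm constructs an extremal $H_0$-free graph on $n$ vertices in time polynomial in $n$.

The first two statements need no complexity assumption.

The quadratic term of $\mathrm{ex}(n,H)$ is computable from $H$. Our third result shows that the linear term is not.

**Theorem 3.** *No algorithm decides, given a graph $H$ with $\chi(H)=r+1$, whether*
$$\mathrm{ex}(n,H)=\Big(1-\frac1r\Big)\frac{n^2}{2}+\frac{2n}{r}+o(n).$$

The three theorems follow from a meta-theorem (Theorem 9). We build $H$ so that a nearly extremal $H$-free graph is essentially a complete $r$-partite graph with a sparse graph $X$ inside one class. An embedding of $H$ into such a graph must spread $H$ over the classes, which amounts to coloring $H$. We let this coloring carry out a nondeterministic computation, whose output is the subgraph that has to be found in $X$. The attacker is thus forced to build the structured instance that the complete graph does not provide.

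**Related work.** Rutenburg [21] proved that clique interdiction is $\Sigma_2^p$-complete, and general frameworks for such results appear in [13, 14]. For a fixed non-bipartite $H$ and an arbitrary input graph, Alon, Shapira and Sudakov [1] showed that the number of edge deletions needed to destroy all copies of $H$ is NP-hard to approximate within $n^{2-\delta}$. In Ramsey theory, Burr [3] proved NP-hardness for complete hosts, and Schaefer [22] proved $\Pi_2^p$-completeness when the host is part of the input. Undecidability is known for inequalities between homomorphism densities [15], and Li and Liu [19] study it for hypergraph Turán problems. We are not aware of earlier completeness or undecidability results for the Turán number of a single graph.

Studying $\mathrm{ex}(n,H)$ through the graphs that may be placed in one class of a complete multipartite graph is Simonovits's idea of the *decomposition family* [24]; see [26] for recent work. Our upper bound follows his stability method [23]. Hou and Yang [16] compress a finite forbidden family into one graph for a different, generalized Turán problem. Encodings of tilings and computations in bounded-degree graphs appear in [5, 6]. The use of an aperiodic tile set to force a grid follows Jeandel and Vanier [17]. The new ingredient here is the construction of Section 4.1, which simulates a circuit-described family by one graph of linear size.

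## 2 Preliminaries

Graphs are simple, and finite unless stated otherwise. A graph *contains* $H$ if it has a subgraph, not necessarily induced, isomorphic to $H$. Otherwise it is *$H$-free*. We write $G+G'$ for the disjoint union, $e(G)$ for the number of edges, and $C_\ell$ for the cycle of length $\ell$.

Given a Boolean formula $\varphi(x,y)$, it is $\Sigma_2^p$-complete to decide whether $\exists x\,\forall y\,\neg\varphi(x,y)$ holds [25].

We use two standard facts from extremal graph theory. The first follows from the regularity lemma and the embedding lemma for graphs of bounded degree [4], [18, Theorem 2.1]. The second follows from the removal lemma [8] and the Erdős–Simonovits stability theorem [23].

**Fact 4.** *For all $r,\Delta$ and $\varepsilon>0$ there is $c>0$ with the following property. Every graph with at most $n$ vertices and at least $\varepsilon n^r$ copies of $K_r$ contains every $r$-colorable graph that has maximum degree at most $\Delta$ and at most $cn$ vertices.*

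**Fact 5.** *For all $r$ and $\delta>0$, the following holds for every sufficiently small $\varepsilon>0$ and every sufficiently large $n$. If an $n$-vertex graph has at most $\varepsilon n^{r+1}$ copies of $K_{r+1}$ and at least $(1-1/r-\varepsilon)n^2/2$ edges, then its vertices can be split into $r$ classes with at most $\delta n^2$ edges inside the classes.*

A *tile set* is a finite set with two relations, which say which tiles *match* horizontally and vertically. In a tiling, all adjacent tiles match.

**Fact 6** (Berger [2]). *It is undecidable whether a given tile set tiles $\mathbb Z^2$. There is a tile set that tiles $\mathbb Z^2$ but has no doubly periodic tiling.*

**Fact 7** (Gottesman and Irani [12, Theorem 2.2]). *There are a fixed tile set and a tile $\tau_1$ in it for which the following problem is NEXP-complete. Given $N$ in binary, decide whether the $N\times N$ grid has a tiling with $\tau_1$ in all four corners.*

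## 3 Framework

Throughout, $r\ge7$ is fixed and $d\in\{2,4\}$. In Sections 3 and 4, all constants depend only on $r$.

**Definition 8** (Pattern system). A *pattern system* consists of a graph $Q$ of maximum degree at most 4 and a Boolean circuit of fan-in two. The circuit has one input for every vertex of $Q$, and possibly further *witness* inputs.

- A set $U\subseteq V(Q)$ is *selected* if the circuit accepts the indicator vector of $U$ for some witness.
- The induced subgraphs $Q[U]$ with $U$ selected are the *patterns*. We require that every pattern has an edge.
- The *size* $s$ of the system is the number of inputs and gates of the circuit.
- A graph is *admissible* if it has maximum degree at most $d$ and contains no pattern.

For example, take any finite family of graphs, each with an edge and with maximum degree at most 4. It is the set of patterns of a system in which $Q$ is the disjoint union of the family.

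Take an admissible graph $X$ on a set $V_1$, add independent sets $V_2,\dots,V_r$, and join all pairs of vertices from different classes. We call the result a *completion* of $X$. Let $g(n)$ be the maximum number of edges of an $n$-vertex completion of an admissible graph.

To count these edges, define the *defect* $\operatorname{def}(X)=d|V(X)|/2-e(X)$. For a graph of maximum degree at most $d$, it is nonnegative and vanishes exactly when the graph is $d$-regular. Put
$$F(n)=\Big(1-\frac1r\Big)\frac{n^2}{2}+\frac{dn}{2r}+\Big(1-\frac1r\Big)\frac{d^2}{8}.$$
Let $\Gamma$ be an $n$-vertex graph with classes $V_1,\dots,V_r$, of which $V_2,\dots,V_r$ are independent. Let $\mu$ be the number of non-adjacent pairs from different classes. Write $a_1=|V_1|-d/2$ and $a_i=|V_i|$ for $i\ge2$, and let $\bar a=(n-d/2)/r$ be the mean of these numbers. Completing the square gives
$$e(\Gamma)=F(n)-\operatorname{def}(\Gamma[V_1])-\mu-\frac12\sum_{i=1}^r(a_i-\bar a)^2.\tag{1}$$
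In particular, $g(n)\le F(n)$.

For a positive integer $M\ge d$, let $n_M=r(M-d/2)+d/2$. If $n=n_M$, then $F(n)$ is an integer and $a_1-\bar a=|V_1|-M$. Hence
$$g(n_M)=F(n_M)\iff\text{there is a $d$-regular admissible graph on $M$ vertices.}\tag{2}$$

## 4 Simulating a Pattern System by a Single Graph

This section proves the following meta-theorem.

**Theorem 9.** *There are constants $C,\eta>0$ and a polynomial-time algorithm that turns $d$ and a pattern system of size $s$ into a graph $H$ with the following properties.*

1. *$H$ has at most $Cs$ vertices, $\chi(H)=r+1$, and all vertices of $H$ but one have degree at most $C$.*
2. *For every $n\ge Cs$,*
$$g(n)\ \le\ \mathrm{ex}(n,H)\ \le\ \max\{g(n),\,F(n)-\eta n\}.$$

Together with (2), this shows that for $n_M\ge Cs$,
$$\mathrm{ex}(n_M,H)\ge F(n_M)\iff\text{there is a $d$-regular admissible graph on $M$ vertices.}\tag{3}$$

### 4.1 The Construction

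Let $S$ be a star with $d+1$ leaves, let $Z$ be a matching with $d$ edges, and put $Q'=Q+S+Z$. Call $U\subseteq V(Q')$ *active* if $U=U_0\cup V(Z)$, where $U_0$ is either a selected set or $V(S)$. Active sets are recognized by a circuit of size $O(s)$ with witness inputs.

For active $U$ we have $Q'[U]=P+Z$, where $P$ is a pattern or the star $S$. In either case, $P$ is contained in no admissible graph, and $Q'[U]$ has $d+1$ disjoint edges.

We first express the circuit by a coloring problem with the $r-1$ colors $0,\dots,r-2$.

**Lemma 10.** *One can construct in polynomial time a graph $K$ with $O(s)$ vertices and maximum degree at most $2r-3$, with distinct vertices $y_{v,j}$ for $v\in V(Q')$ and $1\le j\le r-2$, such that the following hold.*

1. *For every active $U$, there is a proper $(r-1)$-coloring of $K$ in which $y_{v,j}$ has color $j$ if $v\in U$, and color $0$ if $v\notin U$.*
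2. *For every proper $(r-1)$-coloring of $K$, the colors can be renamed so that, for some active $U$, the vertex $y_{v,j}$ has color $j$ for all $v\in U$ and all $j$.*

*Proof.* Convert the circuit into a 3-CNF formula of size $O(s)$. It has a variable $x_v$ for each $v\in V(Q')$, and the sets $\{v:x_v\text{ is true}\}$ arising from satisfying assignments are exactly the active sets.

Apply the standard reduction to 3-colorability [11]. It gives a graph with $O(s)$ vertices and edges that has a triangle $p_0p_1p_2$ and a vertex for every variable. In the proper 3-colorings that give each $p_j$ color $j$, the variable vertices receive color $0$ (true) or $1$ (false), and exactly the satisfying assignments occur. Add vertices $p_3,\dots,p_{r-2}$, adjacent to each other and to all earlier vertices.

Now add the vertices $y_{v,j}$. Join $y_{v,j}$ to $x_v$ and to all $p_i$ with $i\notin\{0,j\}$. Name the colors so that each $p_i$ has color $i$. If $x_v$ is true, then $y_{v,j}$ must have color $j$. If $x_v$ is false, then $y_{v,j}$ may have color $0$. Both statements follow.

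It remains to reduce the degrees. Replace each vertex by a sequence of copies, one for each incident edge. For every two consecutive copies, add a new clique on $r-2$ vertices and join both copies to it. This forces all copies to have the same color and imposes no other restriction. The result has $O(s)$ vertices and maximum degree at most $2r-3$. Let $y_{v,j}$ denote any one of its copies. ∎

Let $\kappa=4r+1$. We define a graph $J$ in three steps.

- Replace every vertex of $K$ by an independent set of $\kappa$ vertices, called its *cluster*, and every edge by a complete bipartite graph.
- Add a disjoint copy of $Q'$.
- Join every $v\in V(Q')$ to the clusters of $y_{v,1},\dots,y_{v,r-2}$.

The graph $J$ has $O(s)$ vertices and maximum degree at most $\Delta:=2r\kappa$. Finally, $H$ consists of $J$ and one further vertex $z$ adjacent to all of $J$.

**Lemma 11.** *For every active $U$, there is a coloring of $J$ with colors $0,\dots,r-2$ in which all vertices of $U$ have color $0$ and the monochromatic edges are exactly the edges of $Q'[U]$.*

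*Proof.* Color the clusters as in Lemma 10(1), and give $U$ color $0$. The graph $Q'$ is 5-colorable and $r-2\ge5$. So we can color $Q'-U$ properly with $1,\dots,r-2$. The clusters adjacent to a vertex of $U$ have nonzero colors, and those adjacent to a vertex of $Q'-U$ have color $0$. ∎

We call the coloring for $U=V(S)\cup V(Z)$ the *star coloring*. Let $I$ consist of the center of $S$ and one end of every edge of $Z$. This is an independent set of $d+1$ vertices that meets every monochromatic edge of the star coloring. Giving $I$ a new color shows $\chi(J)\le r$, and so $\chi(H)\le r+1$.

### 4.2 The Lower Bound

**Lemma 12.** *Every completion of an admissible graph is $H$-free.*

*Proof.* Suppose that a completion of an admissible graph $X$ contains $H$, with $z$ in the class $V_a$. Call the vertices of $J$ that lie in $V_a$ *stray*. They are neighbors of $z$ in its own class. So there are at most $d$ stray vertices, and there are none if $a\ne1$.

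Every cluster has at least $\kappa-d\ge(r-1)d+1$ vertices in the other $r-1$ classes. Assign to each cluster one of these classes that holds at least $d+1$ of its vertices. No vertex has more than $d$ neighbors in its own class, so adjacent clusters are assigned different classes. We obtain a proper $(r-1)$-coloring of $K$.

Name the colors and choose an active set $U$ as in Lemma 10(2). Let $V_b$ be the class named $0$. Each $v\in U$ has at least $d+1$ neighbors in each of the classes named $1,\dots,r-2$. Hence $v$ is stray or lies in $V_b$.

If $a=1$, then $V_b$ is independent. The at most $d$ stray vertices then meet all edges of $Q'[U]$, although this graph has $d+1$ disjoint edges. If $a\ne1$, then $U\subseteq V_b$. As $Q'[U]$ has an edge, $b=1$, and $X$ contains a pattern or the star $S$. Both cases are contradictory. ∎

This proves $\mathrm{ex}(n,H)\ge g(n)$. Edgeless graphs are admissible, so all complete $r$-partite graphs are $H$-free. Hence $\chi(H)=r+1$, which completes part 1 of Theorem 9.

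### 4.3 The Upper Bound

Put $\gamma=1/(64r^2(\Delta+1))$ and $\delta=\gamma^2/16$. Choose $0<\varepsilon\le\min\{\delta,\gamma^r/2\}$ small enough for Fact 5, and put $\eta=\varepsilon/2$. We first treat graphs of large minimum degree.

**Lemma 13.** *There is a constant $C_0$ such that every $H$-free graph $\Gamma$ with $n\ge C_0s$ vertices and minimum degree at least $(1-1/r-\varepsilon)n$ satisfies $e(\Gamma)\le\max\{g(n),F(n)-\eta n\}$.*

*Proof.* Assume $e(\Gamma)>F(n)-\eta n$. We show $e(\Gamma)\le g(n)$. Throughout, $C_0$ is taken sufficiently large.

*Step 1: $\Gamma$ is nearly complete $r$-partite.* No neighborhood in $\Gamma$ contains $J$. By Fact 4, every neighborhood has fewer than $\varepsilon n^r$ copies of $K_r$. So $\Gamma$ has at most $\varepsilon n^{r+1}$ copies of $K_{r+1}$.

Choose a partition $V_1,\dots,V_r$ that minimizes the number $\iota$ of edges inside classes. By Fact 5, $\iota\le\delta n^2$. Let $\mu$ be the number of non-adjacent pairs from different classes. Then
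$$e(\Gamma)=\Big(1-\frac1r\Big)\frac{n^2}2-\frac12\sum_i\Big(|V_i|-\frac nr\Big)^2-\mu+\iota.\tag{4}$$
Since $e(\Gamma)\ge(1-1/r-\varepsilon)n^2/2$, we get $\mu\le2\delta n^2$ and $\big||V_i|-n/r\big|\le\gamma n/2$ for all $i$.

Suppose that some vertex has at least $\gamma n$ neighbors in its own class. By the minimality of $\iota$, it has at least $m=\lceil\gamma n\rceil$ neighbors in every class. Its neighborhood then has at least $m^r-\mu m^{r-2}\ge m^r/2\ge\varepsilon n^r$ copies of $K_r$, a contradiction. So every vertex has fewer than $\gamma n$ neighbors in its own class. By the bounds on the degrees and the class sizes,

$$\text{every vertex has at most $2\gamma n$ non-neighbors outside its own class.}\tag{5}$$

*Step 2: Extending partial embeddings.* Assign every vertex of $H$ to one of the classes. Let $W\subseteq V(H)$ contain $z$ and both ends of every edge whose ends are assigned to the same class. We claim that every embedding of $H[W]$ that respects the assignment extends to $H$.

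Embed the remaining vertices one at a time, each into its assigned class. The next vertex has at most $\Delta+1$ neighbors, and all of them are assigned to other classes. By (5), the number of available images is at least
$$n/r-\gamma n/2-2\gamma n(\Delta+1)-|V(H)|>0.$$
This proves the claim. Since $\Gamma$ is $H$-free, no such embedding of $H[W]$ exists. We use this three times.

*Step 3: Every class induces a graph of maximum degree at most $d$.* Suppose that $u\in V_a$ has $d+1$ neighbors in $V_a$. Assign $z$ and $I$ to $V_a$. Assign the rest of $J$ to the other $r-1$ classes according to the star coloring. Take $W=\{z\}\cup I$. Then $H[W]$ is a star with $d+1$ leaves, which embeds at $u$. This contradicts Step 2.

*Step 4: Only one class has edges.* By (4), $\iota>dn/(2r)-\eta n\ge n/(2r)$. So some class, say $V_1$, has at least $n/(2r^2)$ edges. By Step 3, it contains a matching $Y$ with at least $n/(16r^2)$ edges.

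Suppose that $uu'$ is an edge in $V_a$ with $a\ne1$. Assign $z$ and the center of $S$ to $V_a$. Assign the rest of $J$ to the other classes according to the star coloring, with color $0$ going to $V_1$. Let $W$ consist of $z$, the center of $S$, and $V(Z)$.

Map $z$ to $u$ and the center of $S$ to $u'$. By (5), at least $n/(16r^2)-2\gamma n\ge d$ edges of $Y$ have both ends adjacent to $u$. Map $Z$ to $d$ of them. This embeds $H[W]$ and contradicts Step 2. Hence $V_2,\dots,V_r$ are independent.

*Step 5: $X=\Gamma[V_1]$ is admissible.* Identity (1) now applies and gives $\mu<\eta n<|V_2|$. So some $u\in V_2$ is adjacent to all of $V_1$.

Suppose that $X$ contains a pattern $P$. Since $P$ has at most $s$ vertices and $|Y|\ge s+d$, the graph $X$ contains $P+Z$. This graph equals $Q'[U]$ for an active set $U$. Assign $z$ to $V_2$. Assign $J$ to the other classes according to the coloring of Lemma 11 for $U$, with color $0$ going to $V_1$. Take $W=\{z\}\cup U$, and map $z$ to $u$ and $U$ onto the copy of $P+Z$. This again contradicts Step 2.

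So $\Gamma$ is a spanning subgraph of a completion of an admissible graph, and $e(\Gamma)\le g(n)$. ∎

*Proof of Theorem 9.* Only the upper bound in part 2 remains. Let $\Gamma$ be $H$-free with $n\ge Cs$ vertices and $e(\Gamma)>F(n)-\eta n$. Put $n_0=\lfloor\sqrt\varepsilon\,n/2\rfloor$. Choose $C$ so large that $n_0\ge C_0s$ and $\varepsilon n_0\ge8$.

In a graph of order $j$, call a vertex *light* if its degree is less than $(1-1/r-\varepsilon)j$. Call the number of edges minus $F(j)$ the *surplus*. If $\Gamma$ has no light vertex, Lemma 13 finishes the proof.

Otherwise, we delete light vertices one by one. Since $F(j)-F(j-1)\ge(1-1/r)j-1/2$, a deletion at order $j$ raises the surplus by more than $\varepsilon j-1/2$. So the surplus is positive after the first deletion, and it stays positive while the order is at least $n_0$. By Lemma 13 and $g\le F$, every $H$-free graph of order at least $n_0$ with positive surplus has a light vertex. The process therefore reaches order $n_0$, with surplus at least
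$$-\eta n+\sum_{j=n_0+1}^n\Big(\varepsilon j-\frac12\Big)\ \ge\ \frac{\varepsilon(n^2-n_0^2)}2-n\ \ge\ \frac{\varepsilon n^2}4.$$
But a graph of order $n_0$ has at most $\varepsilon n^2/8$ edges, a contradiction. ∎

## 5 Pattern Systems for the Three Problems

We now construct the pattern systems that prove Theorems 1, 2 and 3.

### 5.1 Encoding a Quantified Formula by Cycle Lengths

Here $d=2$, so a regular admissible graph is a disjoint union of cycles. The attacker's assignment will be encoded by the lengths of these cycles.

*Proof of Theorem 1.* The problem is in $\Sigma_2^p$: guess an $n$-vertex graph with at least $t$ edges, and verify for all maps from $V(H)$ that none is an embedding.

For hardness, let $\varphi(x,y)$ be a formula with $x=(x_1,\dots,x_q)$ and $q\ge2$. Let $w\ge2$ be an integer to be chosen later, and put $L=4qw+3\le5qw$.

*Lengths and literals.* For $3\le\ell<L$, write $\ell-3=4w(i-1)+j$ with $1\le i\le q$ and $0\le j<4w$. The *literal* of $\ell$ is $x_i$ if $j\bmod4\in\{0,3\}$, and $\neg x_i$ otherwise. Since $0+3=1+2$, the lengths with literal $x_i$ and those with literal $\neg x_i$ have the same sum $M_i$. We have $M_i\ge4w^2$. Put $M=\sum_iM_i$, so that $4w^2\le M\le L^2$.

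*The patterns.* We use three kinds of patterns:

- (a) the path on $L$ vertices;
- (b) the graphs $C_\ell+C_{\ell'}$ with $3\le\ell,\ell'<L$, where $\ell=\ell'$ or the two lengths have opposite literals;
- (c) the graphs $C_{\ell_1}+\dots+C_{\ell_q}$, where each $\ell_i$ has literal $x_i$ or $\neg x_i$, and the assignment $x$ making these literals true satisfies $\varphi(x,y)$ for some $y$.

To realize them, consider the graph with vertices $u_1,\dots,u_L$ and $u'_2,\dots,u'_L$. Its edges are $u_1u_2$, all $u_ju_{j+2}$, and all $u'_ju_{j-1}$ and $u'_ju_j$. It has maximum degree at most 4. For $j\ge2$, the vertices $u_1,\dots,u_j$ induce a path with ends $u_{j-1}$ and $u_j$. Adding $u_j'$ gives an induced $C_{j+1}$. Let $Q$ consist of $q$ disjoint copies of this graph.

The witness of the circuit consists of the kind of pattern, the cycle lengths in binary, and $y$. The circuit checks the stated conditions on the witness. It then checks that $U$ is the corresponding vertex set, using $O(\log L)$ gates per vertex. The size of the system is therefore $s\le w\cdot\mathrm{poly}(|\varphi|,\log w)$.

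Let $H$ be the graph from Theorem 9, and put $n=n_M$ and $t=F(n)$.

*Yes-instances.* Suppose that some $x$ satisfies $\neg\varphi(x,y)$ for all $y$. Take one cycle of each length whose literal is true under $x$. Their disjoint union is 2-regular and has $M$ vertices. Its components have fewer than $L$ vertices, and they are its only cycles. So it contains no pattern, and $g(n)=t$ by (2).

*No-instances.* Suppose that for every $x$ there is a $y$ with $\varphi(x,y)$. Let $X$ be admissible. Its components are paths and cycles, and by (a) they have fewer than $L$ vertices. By (b), its cycles have distinct lengths, and no two have opposite literals. By (c), some variable $x_i$ is represented by no cycle. Hence the cycles cover at most $M-M_i\le M-4w^2$ vertices.

If $|V(X)|\ge M-2w^2$, then at least $2w^2$ vertices lie in path components. Each such component contributes 1 to the defect, so $\operatorname{def}(X)\ge2w^2/L\ge2w/(5q)$. If $|V(X)|<M-2w^2$, then the last term of (1) is at least $2w^4$ in absolute value. In both cases, (1) shows that every $n$-vertex completion of $X$ has at most $t-2w/(5q)$ edges. So $g(n)\le t-2w/(5q)$.

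*Choice of $w$.* We have $w^2\le n\le25rq^2w^2$. Take $w=|\varphi|^c$ for a sufficiently large constant $c=c(r,\xi)$. Then
$$Cs\le n^{1/2+\xi}\le n\qquad\text{and}\qquad\min\{2w/(5q),\,\eta n\}\ge n^{1/2-\xi}.$$
By Theorem 9, yes-instances have $\mathrm{ex}(n,H)\ge t$, and no-instances have $\mathrm{ex}(n,H)\le t-n^{1/2-\xi}$. The reduction runs in polynomial time. ∎

### 5.2 Encoding Grids by Regular Graphs

From now on $d=4$, so $F(n)=(1-1/r)n^2/2+2n/r+O(1)$.

A *rule* over a finite alphabet $\Sigma$ is a set $R\subseteq\Sigma^3$. An *$R$-grid* is a nonempty, finite or countable set $A$ with two commuting permutations $\sigma_1,\sigma_2$ and a labeling $\lambda:A\to\Sigma$, such that
$$\big(\lambda(x),\lambda(\sigma_1x),\lambda(\sigma_2x)\big)\in R\quad\text{for all }x\in A.$$
Every $x\in A$ defines a labeling $(i,j)\mapsto\lambda(\sigma_1^i\sigma_2^jx)$ of $\mathbb Z^2$, which we call the *lift* at $x$.

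We encode grids by 4-regular graphs. A *bead* of type 0 is $K_5$ minus an edge, and a bead of type 1 is the octahedron $K_{2,2,2}$ minus an edge. The two vertices of degree 3 are the *ends* of the bead. The *chain* of a binary word is a sequence of beads of the corresponding types. Consecutive beads are joined by one edge between ends, and no end is used twice.

Put $m=2|\Sigma|+2$. To the pairs $(a,i)\in\Sigma\times\{1,2\}$ assign distinct words $W(a,i)$ of the form $0^j\,1\,0^{m-2-j}\,1$ with $1\le j\le m-2$. Each of these words has length $m$, contains two ones, starts with 0 and ends with 1.

The *code* of a grid has one vertex, called a *hub*, for each $x\in A$. For each $x$ and each $i\in\{1,2\}$, it has a chain of the word $W(\lambda(x),i)$. The first free end of this chain is joined to $x$, and its last free end is joined to $\sigma_ix$. The code is 4-regular and has $\nu=10m+5$ vertices per element of $A$.

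**Lemma 14.** *From $R$ one can compute a finite family $\mathcal M_R$ of connected graphs, each with an edge and with maximum degree at most 4, such that the following holds. A nonempty, finite or countable 4-regular graph contains no member of $\mathcal M_R$ if and only if it is the code of an $R$-grid.*

*Proof.* In a code, the edges that lie in triangles are exactly the edges of beads. So the hubs are the vertices in no triangle, and the beads are the components formed by the edges in triangles. The direction of a chain can be read from its first and last bead. Recognizing hubs, beads and chains in this way, a 4-regular graph is the code of an $R$-grid exactly when the following conditions hold.

- Every vertex that is not a hub lies on a chain of some word $W(a,i)$ joining a hub to a hub.
- Every hub starts two chains, with words $W(a,1)$ and $W(a,2)$ for a common $a$. It also ends two chains, one with index 1 and one with index 2.
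- At every hub, the resulting maps $\sigma_1,\sigma_2$ commute and the rule $R$ is obeyed.

For a vertex $v$, let $B(v)$ be the graph rooted at $v$ that is formed by all edges with an end at distance less than $4\nu$ from $v$. Whether the conditions hold at $v$ can be read from $B(v)$.

Consider the connected rooted graphs of maximum degree at most 4 in which all vertices at distance less than $4\nu$ from the root have degree 4, and every edge has such a vertex as an end. There are finitely many, and they include every possible $B(v)$. Let $\mathcal M_R$ consist of those whose root violates the conditions.

If the conditions fail at $v$, then $B(v)\in\mathcal M_R$. Conversely, suppose that a 4-regular graph contains some $B\in\mathcal M_R$ with the root at $v$. A vertex of degree 4 in $B$ has no further edges in the graph. By induction on the distance from the root, the copy of $B$ equals $B(v)$. So the conditions fail at $v$. ∎

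We say that a grid has a *square of side $b$* if, for some $x$, the elements $\sigma_1^i\sigma_2^jx$ with $0\le i,j<b$ are distinct.

**Lemma 15.** *Fix a pattern system whose patterns have no isolated vertices. Suppose that for every $b$, some $R$-grid with a square of side $b$ has a code that contains no pattern. Then $g(n)\ge F(n)-O(\sqrt n)$.*

*Proof.* Let $n_1=\lfloor n/r\rfloor$ and $b=\lfloor\sqrt{n_1/\nu}\rfloor$. In such a code, take the subgraph induced by the hubs of a square of side $b$ and the chains that start at them. It has $\nu b^2$ vertices. At most $2b$ of these chains lead out of the square, so its defect is at most $2b$. Add $n_1-\nu b^2=O(\sqrt n)$ isolated vertices. The result is admissible and has defect $O(\sqrt n)$. Complete it with classes as equal as possible and apply (1). ∎

### 5.3 A Fixed Graph with an NEXP-Complete Turán Function

Patterns can only forbid configurations. To use Fact 7, we must nevertheless force a grid to be a single square with marked corners.

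A label is a tuple $(\tau,\omega,h,v,\alpha,\beta)$. Here $\tau$ is a tile from Fact 7, $\omega$ is a tile from the aperiodic set of Fact 6, and $h,v,\alpha,\beta\in\{0,1\}$. The bits $h$ and $v$ mark horizontal and vertical lines. An element with $h=v=1$ is an *origin*. Writing $x'=\sigma_1x$ and $x''=\sigma_2x$, the rule $R$ demands the following.

- (R1) $h(x')=h(x)$ and $v(x'')=v(x)$.
- (R2) $\big(\alpha(x')-\alpha(x)\big)-\big(\beta(x'')-\beta(x)\big)=v(x)-h(x)$.
- (R3) If $v(x')=0$, then the $\tau$-tiles and the $\omega$-tiles of $x,x'$ match horizontally. If $h(x'')=0$, then those of $x,x''$ match vertically.
- (R4) If $v(x)+v(x')\ge1$ and $h(x)+h(x'')\ge1$, then $\tau(x)=\tau_1$.

**Lemma 16.** *Let $N\ge2$. There is an $R$-grid with $N^2$ elements and at most one origin if and only if $N$ is a yes-instance of the problem in Fact 7.*

*Proof.* Suppose that $N$ is a yes-instance. Take $A=\{0,\dots,N-1\}^2$ with the two cyclic shifts. Let $\tau$ be the given tiling, and let $\omega$ be an $N\times N$ part of a tiling of the plane. Writing $[\cdot]$ for the truth value of a statement, put
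$$v(i,j)=[i=0],\quad h(i,j)=[j=0],\quad\alpha(i,j)=[1\le i\le j],\quad\beta(i,j)=[1\le j\le i].$$
The two differences in (R2) are $[i=0]-[i=j]$ and $[j=0]-[i=j]$, so (R2) holds. The other conditions are immediate, and $(0,0)$ is the only origin.

Conversely, take such a grid and an orbit $O$ of the group generated by $\sigma_1,\sigma_2$. Summing (R2) over $O$ gives
$$\sum_{x\in O}v(x)=\sum_{x\in O}h(x).\tag{6}$$
If both sums were zero, then by (R3) the $\omega$-tiles of a lift would form a doubly periodic tiling, which is impossible. So both sums are positive. By (R1), the bit $v$ in a lift depends only on the first coordinate, and $h$ depends only on the second. Hence $O$ contains an origin. As this holds for every orbit, there is only one orbit, and it has exactly one origin $x_0$.

Consider the lift at $x_0$. The positions of its origins form the stabilizer of $x_0$, which is a subgroup of $\mathbb Z^2$ of finite index. They also form the product of the set of marked columns and the set of marked rows. So these two sets are $a\mathbb Z$ and $b\mathbb Z$ for some $a,b\ge1$, and the grid is an $a\times b$ torus. Equation (6) gives $a=b$, and so $a=b=N$. By (R3) and (R4), the $\tau$-tiles on $\{0,\dots,N-1\}^2$ form a tiling with $\tau_1$ in the four corners. ∎

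*Proof of Theorem 2.* As patterns, take the family $\mathcal M_R$. In addition, for all labels $a,a'$ of origins, including $a=a'$, take the disjoint union of the chains of $W(a,1)$ and $W(a',1)$.

We claim that a code contains one of the additional patterns exactly when its grid has at least two origins. Two origins clearly give such a pattern.

For the converse, consider a copy of the chain of a word $W(a,1)$ in a code. Each of its beads is connected and has all its edges in triangles, so it lies within one bead of the code. The two beads have the same type, because type 0 contains $K_4$ and type 1 does not, while type 1 has more vertices. Distinct beads of a code are adjacent only if they are consecutive on a chain. Hence the copy occupies a whole chain of the code. Since all words start with 0 and end with 1, this chain has the word $W(a,1)$, and it starts at an origin. Two disjoint copies start at different origins. This proves the claim.

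Let $H_0$ be the graph that Theorem 9 gives for this fixed pattern system. By Lemmas 14 and 16, there is a 4-regular admissible graph on $M=\nu N^2$ vertices if and only if $N$ is a yes-instance. By (3), for all $N$ above a fixed constant this is equivalent to $\mathrm{ex}(n_M,H_0)\ge F(n_M)$. Both $n_M$ and $F(n_M)$ can be computed in time polynomial in $\log N$. The finitely many smaller $N$ are handled by a table. This proves NEXP-hardness. The problem is in NEXP, since we can guess the graph and search it for $H_0$.

Finally, the problem in Fact 7 has infinitely many yes-instances, since it is not in P. Their tori contain arbitrarily large squares. Lemma 15 and Theorem 9 give $F(n)-O(\sqrt n)\le\mathrm{ex}(n,H_0)\le F(n)$ for large $n$. ∎

### 5.4 Undecidability of the Linear Term

*Proof of Theorem 3.* Given a tile set $\Sigma$, let the rule $R$ say that the tiles of $x,\sigma_1x$ match horizontally and those of $x,\sigma_2x$ match vertically. Compute $\mathcal M_R$, and apply Theorem 9 with these patterns to obtain $H$. We show that $\mathrm{ex}(n,H)=F(n)+o(n)$ if and only if $\Sigma$ tiles the plane. The theorem then follows from Fact 6.

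A tiling of the plane is an infinite $R$-grid with squares of every side. If one exists, then Lemmas 14 and 15 and Theorem 9 give $F(n)-O(\sqrt n)\le\mathrm{ex}(n,H)\le F(n)$ for large $n$.

Now suppose that $\Sigma$ does not tile the plane. We claim that there is $c>0$ with $\operatorname{def}(X)\ge c|V(X)|$ for all admissible $X$.

Assume not. For every $\rho$, choose an admissible $X_\rho$ with $\operatorname{def}(X_\rho)<4^{-\rho-2}|V(X_\rho)|$. At most $2\operatorname{def}(X_\rho)$ of its vertices have degree less than 4, and each of them is within distance $\rho$ of fewer than $4^{\rho+1}$ vertices. So $X_\rho$ has a vertex whose entire ball of radius $\rho$ consists of vertices of degree 4.

For each radius there are only finitely many rooted balls. By König's lemma, there is a finite or countable 4-regular graph all of whose finite subgraphs occur in the graphs $X_\rho$. It contains no member of $\mathcal M_R$. By Lemma 14 it is the code of an $R$-grid, and a lift of this grid tiles the plane. This contradiction proves the claim.

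Consider an $n$-vertex completion of an admissible graph $X$. If $|V(X)|\ge n/(2r)$, then $\operatorname{def}(X)\ge cn/(2r)$. Otherwise $(a_1-\bar a)^2\ge n^2/(4r^2)$. By (1), $g(n)\le F(n)-\Omega(n)$. Theorem 9 gives $\mathrm{ex}(n,H)\le F(n)-\Omega(n)$. ∎

## 6 Cases Where the Hardness Does Not Apply

**Constant budget.** If the budget $k$ is constant, the problem is in coNP, by the argument of [13]. A certificate for a no-instance lists, for each of the $n^{O(k)}$ possible attacks, a copy of $H$ that avoids it.

**Fixed graph and unary input.** For fixed $H$ and unary $n,t$, the problem is a sparse language in NP. By Mahaney's theorem [20], it is not NP-hard unless $\mathrm P=\mathrm{NP}$. Under the assumption $\mathrm P\ne\mathrm{NP}$, the graph in Theorem 1 must therefore be part of the input. The binary encoding in Theorem 2 is necessary unconditionally.

**Graphs with a critical edge.** If $H$ is non-bipartite and deleting some edge lowers its chromatic number, then for large $n$ the balanced complete $(\chi(H)-1)$-partite graph is extremal [23]. The graphs of Theorem 2 cannot be of this kind. Further classes of graphs with explicit extremal structure are surveyed in [7].

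**Small chromatic number.** Our proofs do not cover $\chi(H)\le7$. The assumption $r\ge7$ enters in Lemma 11, where the inactive part of $Q'$ is colored with $r-2$ colors.

## 7 Conclusion

We have shown that minimum cardinality interdiction stays $\Sigma_2^p$-complete when the attacked graph is complete and the graph to be blocked is part of the input. The same construction gives a fixed graph whose Turán function is NEXP-complete in binary encoding. It also shows that the linear term of a Turán number cannot be determined algorithmically.

Two questions remain. The first is whether these results extend to chromatic numbers below 8, and in particular to bipartite graphs, where there is no multipartite structure to carry the computation. The second is whether the linear coefficient, when it exists, can be approximated to any given precision. Theorem 3 only rules out testing it for equality with a given value.
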